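# Nonlinear Latent Coordinates Give a Mean-Field Encoder Two Posterior Shapes for Free, but Not Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean-field encoder pays a price in the variational gap that depends on the latent axes. Hayashi (2026) showed that this price limits certificates of codebook agreement in a variational autoencoder (VAE), and that for one Gaussian posterior shape a rotation removes it. We determine how much can be removed when examples come in $M$ shapes, as under missing data, and every nonlinear change of latent coordinates is allowed. The best price is at most $\log\lceil M/2\rceil$, whatever the dimension and condition number. For ill-conditioned shapes that each resolve a generic half of the latent space, it is at least $\log(M/2)-o(1)$. This floor survives learned priors, extra latent dimensions, mixture encoders and importance weighting. It comes from an information inequality that forces the latent to reveal its example's shape up to two candidates. For uniformly oriented posteriors in dimension $d$, the best nonlinear coordinates save only $O(\log d)$ of the $\Theta(d)$ nats paid in the worst basis.

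## 1 Introduction

Hayashi (2026) reads the variational gap as a budget. It bounds how far the agreement of two code maps can move under exact inference, and a budget $B$ gives a band of width at least $1-e^{-B}$. Theorem 3 of that paper computes the mean-field gap for a Gaussian posterior with precision eigenvalues $\lambda$. As the basis rotates, the gap ranges from $0$ to
$$B_{\max}=\tfrac d2\log\frac{\mathrm{AM}(\lambda)}{\mathrm{GM}(\lambda)}.$$
The remedy is to work in the posterior's eigenbasis.

That remedy needs one eigenbasis for all examples. In probabilistic PCA with missing pixels, each mask has its own. Rotations, however, are a small part of the available freedom. Theorem 1(II) of the same paper lets any prior-preserving bijection act on the latent space, and a VAE can also change its prior and its latent dimension. We ask how far this freedom can lower the price.

**Contributions.**

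- We construct coordinates in which any $M$ shapes cost at most $\log\lceil M/2\rceil+o(1)$. Two shapes are therefore free (Theorem 1).
- We prove lower bounds that hold in all measurable coordinates (Theorem 2).
- We show that the worst-case price is asymptotically $\min\{\log(M/2),B_{\max}\}$ for even $M$. We also show that $B_{\max}$ is the right constant for every bounded spectrum when orientations are uniform (Theorem 3).

With five generic, low-noise masks of the kind described above, the gap cannot certify at width one half in any coordinates.

## 2 Setup: one model, every coordinate system

Fix $\kappa\ge2$ and matrices $\Lambda=(\Lambda_1,\dots,\Lambda_M)$ with $I\preceq\Lambda_j\preceq\kappa I$. Let $\gamma=N(0,I_d)$. Draw a *sensor* $j$ uniformly from $[M]$ and $z,\xi\sim\gamma$, all independently. An example is
$$x=(j,y),\qquad y=(\Lambda_j-I)^{1/2}z+\xi .$$
Its posterior is $P_x=N(m_x,\Lambda_j^{-1})$. Up to sufficient statistics, this covers probabilistic PCA with a random mask $j$.

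**Definition 1 (Charts, encoders, price).** A *chart* of dimension $D\ge d$ is a density $\nu$ on $\mathbb R^D$ with a Borel map $\tau:\mathbb R^D\to\mathbb R^d$ such that $\tau_\#\nu=\gamma$. The VAE with prior $\nu$ and decoder $p(x\mid\tau(w))$ has the same $p(x)$. Its posterior is
$$\nu_x(w)=\nu(w)\,\frac{P_x(\tau(w))}{\gamma(\tau(w))}.$$
A *$K$-encoder* is a family of probability densities $q_x\le\sum_{k=1}^K g_{x,k}$, where each $g_{x,k}$ is a Gaussian density with diagonal covariance. Its gap is $\bar\Delta=\mathbb E\,\mathrm{KL}(q_x\Vert\nu_x)$.

The *price* $B_{D,K}(\Lambda)$ is the infimum of $\bar\Delta$ over charts of dimension $D$ and $K$-encoders. The *orbit price* $B_{\rm orb}(\Lambda)$ restricts this infimum to $K=1$, $D=d$, $\nu=\gamma$, and maps $\tau$ that are bijective up to null sets.

The usual mean-field encoder is the case $K=1$. Mixtures of $K$ diagonal Gaussians are $K$-encoders. So is importance resampling among $K$ draws from a diagonal Gaussian. The gap of the $K$-sample importance-weighted bound is at least the KL divergence from this resampled law to the posterior (Domke and Sheldon, 2018). Our lower bounds therefore cover that gap too.

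Padding with unused coordinates gives $B_{D,K}\le B_{\rm orb}$. If the $\Lambda_j$ share a spectrum, the identity chart gives $B_{\rm orb}\le B_{\max}$ (Hayashi, 2026, Theorem 3a).

*Notation.* We write $d_{\rm bin}$ for the KL divergence between Bernoulli laws. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences. Set
$$T=d\log\kappa,\qquad \mathcal E=\log K+D\log(2+T/D).$$
Then $\mathcal E=o(T)$ exactly when $D+\log K=o(T)$. The family $t\Lambda$ multiplies every precision by $t\ge1$, which leaves the price of every rotation unchanged.

**Scope.** The law of $z$ and the likelihood given $z$ are fixed, and the gap is averaged over the model's data law. Charts and encoders face no smoothness or capacity constraint.

## 3 Two shapes are free

**Theorem 1 (Ceiling).** For every family $\Lambda$:

**(a) Within the orbit.** $\displaystyle\limsup_{t\to\infty}B_{\rm orb}(t\Lambda)\le\log\lceil M/2\rceil$.

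**(b) At every noise level.** $B_{D,K}(\Lambda)\le B_{D,K}(t\Lambda)$ for all $t\ge1$. Hence $B_{D,K}(\Lambda)\le\log\lceil M/2\rceil$.

**The sheet construction.** Any two precisions become diagonal in a common oblique basis. We pair the sensors and split the latent space into $\lceil M/2\rceil$ sheets, each of which decodes onto all of $\mathbb R^d$. On each sheet, shears inside small cubes supply one pair's oblique basis while preserving the prior exactly. An example is encoded only on its own sheet, and it pays for ignoring the others. Appendix A gives the proof.

## 4 A third shape is not

Write $\Lambda_{ij}=\Lambda_i+\Lambda_j-I$ and $\Lambda_{ijl}=\Lambda_i+\Lambda_j+\Lambda_l-2I$ for the precisions after two and three readings of the same $z$. With minima over distinct indices, define
$$S=\min\frac12\log\frac{\det\Lambda_{ij}\det\Lambda_{il}\det\Lambda_{jl}}{\det\Lambda_i\det\Lambda_j\det\Lambda_l\det\Lambda_{ijl}},\qquad
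L=\min\frac12\log\frac{\det\frac{\Lambda_i+\Lambda_j}2}{\sqrt{\det\Lambda_i\det\Lambda_j}} .$$
The *synergy* $S$ is large when readings are only weakly dependent in pairs, but any two nearly determine a third.

**Theorem 2 (Floor).** Let $M\ge3$. In (a) and (b), assume $S>0$.

**(a) The latent reveals the sensor.** Take any chart and $K$-encoder, and draw $w\sim q_x$. Let $\varepsilon$ be the probability that $j$ is not one of the two most probable sensors given $w$. Then
$$\varepsilon^2\le C\,\frac{\bar\Delta+\mathcal E}{S},\qquad \bar\Delta\ge d_{\rm bin}(1-\varepsilon\,\Vert\,2/M).$$

**(b) Few shapes.**
$$B_{D,K}\ge\Big[1-C\Big(\frac{\mathcal E+\log M}{S}\Big)^{1/4}\Big]\log\frac M2 .$$

**(c) Many shapes.** $B_{D,K}\ge\min\{\log M,L\}-C\mathcal E$.

**Why three.** A diagonal Gaussian behaves like an axis-parallel box. Where three boxes meet, their side lengths in each coordinate satisfy
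$$\max_i s_i\prod_{i<l}\min(s_i,s_l)=s_1s_2s_3\min_i s_i. \tag{1}$$
Lemma 2 turns this identity into an information inequality: three examples that could have produced the same latent have synergy at most $C\mathcal E$ on average. If the gap is small, examples from three different sensors would have synergy at least about $S$. So a typical latent is used by at most two sensors. Under the model the sensor is independent of the latent, and the gap pays for this discrepancy. The proofs are in Appendix B.

## 5 The exact price, and what it does to certificates

A *half-rank family* has $d$ even and $\Lambda_j=I+(\kappa-1)\Pi_j$, where $\Pi_j$ is an orthogonal projection of rank $d/2$. Consider a sequence of such families with $\kappa\to\infty$, along which $d,M,D,K$ may vary. Then $B_{\max}=(1+o(1))T/4$. Call the sequence *transversal* if
$$\min_{i\ne j}\log\det\Lambda_{ij}\ge(1-o(1))T.$$
Fixed subspaces with pairwise trivial intersections are transversal, because $\Pi_i+\Pi_j\succ0$. If $d\to\infty$, transversal sequences exist for every choice of $M\le\kappa^d$ (Appendix C.1).

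**Theorem 3 (The price in the best coordinates).**

**(a) Finitely many shapes.** Take a transversal sequence with $D+\log K=o(d\log\kappa)$. Suppose that $M\ge4$ is even, or that $M\to\infty$. Then, uniformly in $t\ge1$,
$$B_{D,K}(t\Lambda)=(1+o(1))\min\Big\{\log\frac M2,\ B_{\max}\Big\}.$$
The same holds for $B_{\rm orb}(t\Lambda)$ if $t$ grows fast enough.

**(b) All orientations.** Let $d\ge3$ and $I\preceq\Lambda_0\preceq\kappa I$. Let the sensor be a Haar-distributed $U\in SO(d)$, with $\Lambda_U=U\Lambda_0U^\top$. Then
$$B_{\max}-C\kappa^2\Big(\frac Dd\log(D\kappa)+\sqrt{d\log K}\Big)\le B_{D,K}\le B_{\max}.$$

In (b), fix $\kappa$ and keep $\mathrm{AM}/\mathrm{GM}$ bounded away from one. With $D=O(d)$ and $K=1$, the best chart saves $O(\log d)$ of the $\Theta(d)$ nats paid in the worst basis. Saving a constant fraction needs $D=\Omega(d^2/\log d)$ or $K=e^{\Omega(d)}$.

**A planar example.** Let $d=2$, and let four sensors read $z$ along the directions $0^\circ,45^\circ,90^\circ,135^\circ$. A sensor at angle $\theta$ to the axes pays $\frac12\log\big(1+\frac{(\kappa-1)^2}{4\kappa}\sin^22\theta\big)$. The best rotation therefore pays $\frac14\log\kappa-O(1)$ on average. The price in the best chart converges to $\log2$.

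**Certificates.** Fix $D$, $K$ and $M\ge3$ half-dimensional subspaces with pairwise trivial intersections, and let $\kappa\to\infty$. By Theorem 2(b), every valid gap budget is at least $\log(M/2)-o(1)$. By Lemma 1 of Hayashi (2026), every resulting band has width at least
$$1-2/M-o(1).$$
Certification at width $1/2$ is thus impossible for $M\ge5$.

Agreement can really move this far. Let $E_j$ be the set of latents at which $j$ is one of the two most probable sensors. Audit the data from sensor $j$ with code maps that agree exactly on $E_j$. Averaged over $j$, the measured agreement is $1-\varepsilon$, which tends to one whenever the gap stays bounded. Under exact inference the average is $\frac1M\sum_j\nu(E_j)=2/M$.

## 6 Related work

The closest work is Hayashi (2026), which supplies the orbit, the price under rotations and the certificate. Margossian and Saul (2023) analyze the mean-field fit to one Gaussian. Chen and Liu (2025) and Sheng et al. (2025) choose rotations for one target. Here a single chart must serve a whole family of targets.

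Dai and Wipf (2019) show that a Gaussian VAE can close its gap as isotropic decoder noise vanishes. Reizinger et al. (2022) express the small-noise mean-field gap of a smooth decoder through the non-orthogonality of its Jacobian. Appendix A uses the same local calculation. Shekhovtsov et al. (2022) characterize exponential-family VAEs with zero gap, but their approximate version needs finite spaces and posteriors bounded below. Daunhawer et al. (2022) prove an irreducible gap for multimodal encoders that see only some of the modalities they must reconstruct. Our encoder sees the entire example.

Williams et al. (2018) derive the mask-dependent posterior of factor analysis. Simkus and Gutmann (2024) document the added posterior complexity under missing data and propose mixture encoders. We know of no earlier matching bounds on the gap over all latent coordinates.

Several ideas in the proofs come from elsewhere. Synergy is McGill's (1954) interaction information. Conditionally independent copies are the device of Zhang and Yeung (1998). The contrast between boxes and lines in incidence geometry (Basit et al., 2021) guided Theorem 2. The value $\log(M/2)$ is the entropy of the complete 3-uniform hypergraph in the sense of Körner and Marton (1988). The scale $d^2$ in Theorem 3(b) parallels memory bounds for Gaussian regression (OpenAI, 2026).

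## 7 Conclusion

The best latent coordinates serve posterior shapes two at a time, until that costs as much as the worst basis. In the worst case nothing asymptotically better is possible.

Three questions remain open. For fixed odd $M$, our limiting bounds differ by $\log(1+1/M)$. Under the standard prior, we attain the ceiling only as $t\to\infty$. We also do not know whether the restrictions on $D$ are necessary.

## A Proof of Theorem 1

### A.1 (a): the sheet construction

In this subsection constants may depend on $\Lambda$, but not on $h$, $t$ or $m$. Write $|v|_j^2=v^\top\Lambda_jv$.

**The map.** Split the sensors into $R=\lceil M/2\rceil$ groups of size at most two, indexed by $\sigma=0,\dots,R-1$. Two positive definite forms have a common diagonalizing basis. Its QR decomposition, after rescaling columns, gives an orthogonal $O_\sigma$ and a unit triangular $W_\sigma$ such that
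$$(O_\sigma W_\sigma)^\top\Lambda_j\,O_\sigma W_\sigma\quad\text{is diagonal for every $j$ in group }\sigma. \tag{2}$$

Tile $\mathbb R^d$ by cubes of side $h\le1$. On a cube $Z$, let $F_Z:Z\to[0,1)^d$ apply in each coordinate the standard normal distribution function conditioned on that side. For $w\in Z$ put
$$u=F_Z(w),\qquad \sigma=\lfloor Ru_1\rfloor,\qquad v=(Ru_1-\sigma,u_2,\dots,u_d),$$
$$\tau(w)=O_\sigma F_Z^{-1}(W_\sigma v\bmod 1).$$
Because $W_\sigma$ is unit triangular, $v\mapsto W_\sigma v\bmod1$ is a volume-preserving bijection of $[0,1)^d$. So $\tau$ maps each sheet $\{\sigma=\text{const}\}$ bijectively onto $\mathbb R^d$, and carries the restriction of $\gamma$ to $\gamma/R$. Hence $\tau_\#\gamma=\gamma$. Also $\big||\tau(w)|-|w|\big|\le h\sqrt d$.

**The gap of one example.** Let the posterior be $N(m,(t\Lambda_j)^{-1})$, and let $w_0\in Z$ be the preimage of $m$ in the sheet of $j$. For diagonal $\Sigma$, the encoder $N(w_0,\Sigma/t)$ has gap
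$$-\tfrac12\log\det(\Sigma\Lambda_j)-\tfrac d2+\tfrac t2\,\mathbb E|\tau(w)-m|_j^2+\tfrac12\,\mathbb E\big(|w|^2-|\tau(w)|^2\big). \tag{3}$$
The last term is at most $h\sqrt d\,\mathbb E|w|$. On $Z$, the diagonal entries of $h\nabla F_Z$ lie between $e^{-Ch(1+|m|)}$ and $e^{Ch(1+|m|)}$. For each example we use the better of two choices of $\Sigma$.

*First choice: a bound uniform in $t$.* The map $u\mapsto(\sigma,W_\sigma v\bmod1)$ jumps only on finitely many hyperplanes. Let $\rho$ be the distance from $F_Z(w_0)$ to these hyperplanes and to the boundary of the unit cube. Within distance $h\rho e^{-C(1+|m|)}$ of $w_0$, the map $\tau$ is smooth with derivative at most $e^{C(1+|m|)}$. Everywhere, $|\tau(w)-m|\le|w-w_0|+2|m|+2\sqrt d$. Therefore
$$|\tau(w)-m|\le\ell\,|w-w_0|\quad\text{for all }w,\qquad \ell=\frac{e^{C(1+|m|)}}{h\rho}. \tag{4}$$
With $\Sigma=I/\ell^2$, the gap (3) is at most $d\log\ell+C(1+|m|)$ for all $t\ge1$. This bound is integrable for $m\sim\gamma$, since $F_Z(w_0)$ is then uniform on a slab of the unit cube.

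*Second choice: the limit.* For almost every $m$,
$$J=\nabla\tau(w_0)=O_\sigma\Gamma W_\sigma\Gamma',$$
where $\Gamma$ and $\Gamma'$ are positive diagonal matrices. The entries of $\Gamma$ lie between $e^{-Ch(1+|m|)}$ and $e^{Ch(1+|m|)}$, and $\det\Gamma'\le Re^{Ch(1+|m|)}$.

Take $\Sigma_{aa}=|Je_a|_j^{-2}$. By (4) and dominated convergence, the third term of (3) tends to $d/2$ as $t\to\infty$. Moreover,
$$|Je_a|_j\le\Gamma'_{aa}\,|O_\sigma W_\sigma e_a|_j\,e^{Ch(1+|m|)},\qquad \prod_a|O_\sigma W_\sigma e_a|_j=\sqrt{\det\Lambda_j},$$
where the equality follows from (2). So the upper limit of (3) is at most $\log R+Ch(1+|m|)$.

Given $j$, the mean $m$ has law $N(0,I-(t\Lambda_j)^{-1})$. Its density tends to $\gamma$ and is at most $2^{d/2}\gamma$ for $t\ge2$. The reverse Fatou lemma gives
$$\limsup_{t\to\infty}\bar\Delta\le\log R+Ch .$$

**Making the map bijective.** Fix $t$ and the encoder. Tile $\mathbb R^d$ by cubes $Y$ of diameter $\delta$. The sets $\tau^{-1}(Y)$ and $Y$ have equal Gaussian measure. Atomless standard probability spaces are isomorphic (Kechris, 1995, Theorem 17.41), so there is a measure-preserving bijection between these sets, up to null sets.

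Together these maps form a prior-preserving bijection within $\delta$ of $\tau$. Formula (3) holds for it too. The average of (3) changes by an amount that vanishes with $\delta$, because $|w|$ and $|m|$ are integrable. Letting $\delta\to0$, then $t\to\infty$, then $h\to0$ proves (a). ∎

### A.2 (b): sharper posteriors cost at least as much

Let $t>1$. With independent standard noises, observe
$$y_0=\sqrt{t-1}\,z+\xi_0,\qquad y_1=\sqrt t\,(\Lambda_j-I)^{1/2}z+\xi_1 .$$
The statistic
$$y=(t\Lambda_j-I)^{-1/2}\big(\sqrt{t-1}\,y_0+\sqrt t\,(\Lambda_j-I)^{1/2}y_1\big)$$
is sufficient and follows the model $t\Lambda$. So a chart and encoder for $t\Lambda$ apply to $(j,y_0,y_1)$ with the same gap.

Condition on $y_0$ and let $b=\mathbb E[z\mid y_0]$. Then $z'=\sqrt t(z-b)$ has law $\gamma$. After a known shift, $(j,y_1)$ is an example of the model $\Lambda$ with latent $z'$. The pair $\big(\nu(\cdot\mid y_0),\sqrt t(\tau-b)\big)$ is a chart for that model, so the conditional gap is at least $B_{D,K}(\Lambda)$. Averaging over $y_0$ proves the inequality, and (a) gives the consequence. ∎

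## B Proofs for Theorem 2

### B.1 Preliminaries

We use three elementary facts, also in conditional form.

**(F1)** For probability densities $f$ and $g$, $\mathbb E_f\log^+(g/f)\le1$, because $\log^+v\le v$. Hence $\mathbb E_f\log^+(f/g)\le\mathrm{KL}(f\Vert g)+1$.

**(F2)** If $\chi$ has law $\chi^2_n$ under $P'$, then $\mathbb E_{Q'}\chi\le4\,\mathrm{KL}(Q'\Vert P')+2n$. This is the Donsker–Varadhan inequality applied to $\chi/4$.

**(F3)** If $N$ is integer-valued, and $b\in\mathbb R$ and $\rho\ge1$ are functions of $Y$, then
$$H(N\mid Y)\le\mathbb E\big[\log(3\rho)+|N-b|/\rho\big].$$
This follows from Gibbs' inequality and $\sum_{n\in\mathbb Z}e^{-|n-b|/\rho}\le3\rho$.

**One Gaussian per example.** Fix a chart and a $K$-encoder, and put $\eta=\log K$. Let $Q$ be the law of $(x,w)$ under the encoder and $P$ its law under the model. Then $\mathrm{KL}(Q\Vert P)=\bar\Delta$. Expectations and information quantities refer to $Q$.

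Under $P$, the sensor is independent of $w$. Data processing therefore gives
$$I(j;w)\le\bar\Delta,\qquad d_{\rm bin}(1-\varepsilon\,\Vert\,2/M)\le\bar\Delta. \tag{5}$$
Since $S\le3T$ and $L,B_{\max}\le T$, all remaining lower bounds are trivial when $\bar\Delta>T$. **We assume $\bar\Delta\le T$ from now on.**

Under $Q$, draw a label $k$ with probability $g_{x,k}(w)/\sum_lg_{x,l}(w)$. The joint density of $(k,w)$ given $x$ is then at most $g_{x,k}(w)$. Under $P$, draw $k$ from $Q(k\mid x)$ without reference to $w$.

We now absorb $k$ into $x$. We write $q_x$ for the new conditional density of $w$, and $g_x=N(\mu,\operatorname{diag}s^2)$ for the selected Gaussian. The posterior under $P$ is still $\nu_x$. Since $H(k)\le\eta$,
$$\mathbb E\,\mathrm{KL}(q_x\Vert g_x)\le\eta,\qquad \mathrm{KL}(Q\Vert P)=\mathbb E\,\mathrm{KL}(q_x\Vert\nu_x)\le\bar\Delta+\eta. \tag{6}$$

**Scales.** Put $u_a=(w_a-\mu_a)/s_a$ and $z=\tau(w)$. By (F2), $\mathbb E|u|^2\le4\eta+2D$. Applying (F2) to $|z|^2$ gives
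$$I(x;w)\le\mathbb E\log\frac{q_x}{\nu}\le\bar\Delta+\eta+\frac T2+\frac12\mathbb E|z|^2\le C(T+\eta).$$
Let $\bar q$ be the density of $w$ under $Q$, and put $V_a=\log\big(s_a\,\bar q(w_a\mid w_{<a})\big)$. Then
$$\sum_a\mathbb EV_a^+\le\eta+2D,\qquad\sum_a\mathbb E|V_a|\le C(T+\eta+D). \tag{7}$$
To see the first bound, note that the $a$th factor of $g_x$ satisfies $s_ag_{x,a}\le1$. Hence
$$V_a\le\log\frac{\bar q(w_a\mid w_{<a})}{q_x(w_a\mid w_{<a})}+\log\frac{q_x(w_a\mid w_{<a})}{g_{x,a}(w_a)}.$$
Apply (F1), the chain rule and (6). The second bound follows from the first, from $|V|=2V^+-V$, and from the identity
$$-\sum_aV_a=\log\frac{q_x}{\bar q}-\log\frac{q_x}{g_x}+\frac{|u|^2}2+\frac D2\log2\pi .$$

### B.2 Rounding the encoder

For $\delta\in(0,1]$ define
$$N_a=\lfloor\delta^{-1}\log s_a\rfloor,\qquad\hat s_a=e^{\delta N_a},\qquad N'_a=\lfloor\mu_a/(\delta\hat s_a)\rfloor .$$
The *cell* of $x$ is $c=c(x)=(N,N')$.

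**Lemma 1 (Rounding).**

(a) $I(x;w\mid c)\le C(\eta+\delta D)$.

(b) $H(c\mid w)\le C\mathcal E+2D\log(1/\delta)$.

(c) Let $\delta=1$, and let $(x_1,w)$ and $(x_2,w)$ both have law $Q$. Then
$$H(c(x_2)\mid x_1)\le\mathbb E\sum_a\log^+\frac{s_{1a}}{s_{2a}}+C\mathcal E .$$

*Proof.* (a) Let $\hat g_c$ be the diagonal Gaussian with means $\delta\hat s_aN'_a$ and standard deviations $\hat s_a$. Then
$$\log\frac{g_x}{\hat g_c}\le\frac12\sum_a\big[(e^\delta|u_a|+\delta)^2-u_a^2\big]\le C\delta(D+|u|^2).$$
Combine this with (6) and $I(x;w\mid c)\le\mathbb E\,\mathrm{KL}(q_x\Vert\hat g_c)$.

For (b) and (c), apply (F3) in each coordinate with the following choices.

| Variable | Given | $b$ | $\rho$ | Distance to $b$ is at most |
|---|---|---|---|---|
| $N_a$ | $w$ | $-\delta^{-1}\log\bar q(w_a\mid w_{<a})$ | $(2+T/D)/\delta$ | $1+\lvert V_a\rvert/\delta$ |
| $N'_a$ | $w,N$ | $w_a/(\delta\hat s_a)$ | $1/\delta$ | $1+e\lvert u_a\rvert/\delta$ |
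| $N_{2a}$ | $x_1$ | $\log s_{1a}$ | $2+T/D$ | $1+\lvert V_{1a}\rvert+\lvert V_{2a}\rvert$ |
| $N'_{2a}$ | $x_1,N_2$ | $\mu_{1a}/\hat s_{2a}$ | $\max(1,s_{1a}/\hat s_{2a})$ | $\rho(1+\lvert u_{1a}\rvert+e\lvert u_{2a}\rvert)$ |

Sum over $a$, using (7) and $T/(2+T/D)\le D$. The first two rows give (b). The last two give (c), because $\log\rho\le1+\log^+(s_{1a}/s_{2a})$ in the final row. ∎

### B.3 The synergy inequality

Draw $w\sim\bar q$, and then draw $x_1,x_2,x_3$ independently from $Q(\cdot\mid w)$. Call the joint law $Q_3$. For $A\subseteq\{1,2,3\}$, let $f_A$ be the conditional density of $w$ given $x_A=(x_i)_{i\in A}$, evaluated at the sampled values.

**Lemma 2 (Diagonal encoders have little synergy).**
$$\mathbb E\log^+\frac{f_\varnothing\,f_{12}\,f_{13}\,f_{23}}{f_1\,f_2\,f_3\,f_{123}}\le C\mathcal E .$$

*Proof.* Define
$$X_\varnothing=\log\Big(f_\varnothing\prod_a\max_is_{ia}\Big),\qquad X_A=\log\Big(f_A\prod_a\min_{i\in A}s_{ia}\Big)\quad(A\ne\varnothing).$$
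By (1), the logarithm of the ratio equals $\sum_A(-1)^{|A|}X_A$. It suffices to bound $\mathbb EX_A^+$ for even $|A|$ and $\mathbb EX_A^-$ for odd $|A|$.

*The empty set.* We have $X_\varnothing=\sum_a\max_iV_{ia}$. By (7), $\mathbb EX_\varnothing^+\le3(\eta+2D)$.

*Negative parts.* For $A\ne\varnothing$, let $g_A$ be the product density that uses, in each coordinate, the narrowest factor among the $g_{x_i}$ with $i\in A$. It depends only on $x_A$, and
$$-X_A\le\log\frac{g_A}{f_A}+D+\frac12\sum_{i\in A}|u_i|^2 .$$
By (F1), $\mathbb EX_A^-\le C(\eta+D)$.

*Pairs.* Take $\delta=1$ and $c_2=c(x_2)$. Since $x_1$ and $x_2$ are independent given $(w,c_2)$,
$$I(w;x_2\mid x_1)\le H(c_2\mid x_1)+I(w,x_1;x_2\mid c_2)=H(c_2\mid x_1)+I(w;x_2\mid c_2).$$
By Lemma 1, this is at most $\mathbb E\sum_a\log^+(s_{1a}/s_{2a})+C\mathcal E$. Also $X_1\le\log(q_{x_1}/g_{x_1})$, so $\mathbb EX_1\le\eta$. Therefore
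$$\mathbb EX_{12}=I(w;x_2\mid x_1)+\mathbb EX_1-\mathbb E\sum_a\log^+\frac{s_{1a}}{s_{2a}}\le C\mathcal E .$$
Adding the bound on $\mathbb EX_{12}^-$ gives $\mathbb EX_{12}^+\le C\mathcal E$. The other pairs are symmetric. ∎

### B.4 (a) and (b): at most two sensors per latent

Let $P_3$ draw $w\sim\nu$ and then three independent examples from $P(\cdot\mid w)$. By the chain rule and (6),
$$\mathrm{KL}(Q_3\Vert P_3)=\mathrm{KL}(\bar q\Vert\nu)+3\,\mathbb E\,\mathrm{KL}\big(Q(\cdot\mid w)\Vert P(\cdot\mid w)\big)\le3(\bar\Delta+\eta).$$
Under $P_3$, the law of $z$ given $x_A$ is Gaussian with precision $\Omega_A=I+\sum_{i\in A}(\Lambda_{j_i}-I)$. So the density $\nu_A$ of $w$ given $x_A$ satisfies
$$\log\nu_A=\log\frac{\nu(w)}{(2\pi)^{d/2}\gamma(z)}+\frac12\log\det\Omega_A-\frac{\chi_A}2,$$
where $\chi_A$ has law $\chi_d^2$ under $P_3$. By the chain rule, (F1) and (F2),
$$\mathbb E\Big|\log\frac{f_A}{\nu_A}\Big|\le3(\bar\Delta+\eta)+2,\qquad\mathbb E\chi_A\le12(\bar\Delta+\eta)+2d .$$
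The first term of $\log\nu_A$ cancels in the alternating sum over $A$. On the event that $j_1,j_2,j_3$ are distinct, it follows that
$$S\le\Big(\sum_A(-1)^{|A|}\log f_A\Big)^++\sum_A\Big|\log\frac{f_A}{\nu_A}\Big|+\frac12\sum_A\chi_A .$$
The right side is always nonnegative. Taking expectations and using Lemma 2 gives
$$S\cdot Q_3(j_1,j_2,j_3\text{ distinct})\le C(\bar\Delta+\mathcal E).$$

Let $\varepsilon(w)$ be the mass of $Q(j\mid w)$ outside its two largest entries. Given $w$, a fresh sensor avoids any two specified values with probability at least $\varepsilon(w)$. So three sensors are distinct with probability at least $\mathbb E\,\varepsilon(w)^2\ge\varepsilon^2$. Together with (5), this proves (a).

For (b), we may assume $\bar\Delta\le\log M$. The binary entropy of $\varepsilon$ is at most $2\sqrt\varepsilon$, and $M\ge3$. Hence
$$\bar\Delta\ge(1-\varepsilon)\log\frac M2-2\sqrt\varepsilon\ge(1-6\sqrt\varepsilon)\log\frac M2 .$$
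Insert the bound on $\varepsilon$ from (a). ∎

### B.5 (c): examples that share a cell

Draw $(x_1,w)\sim Q$, put $c=c(x_1)$, and draw $x_2,\dots,x_n$ independently from $Q(\cdot\mid w,c)$. Each $(x_i,w)$ has law $Q$, and the $x_i$ are independent given $(w,c)$. Let $f$ be the density of $w$ given all $n$ examples. Then
$$\mathbb E\log\frac f{q_{x_i}}\le I(w;x_1,\dots,x_n\mid c)\le n\,I(x;w\mid c)\le Cn(\eta+\delta D). \tag{8}$$

Choose $\beta=\beta(x_1,\dots,x_n)$ so that $\pi=e^\beta\prod_i\nu_{x_i}^{1/n}$ is a probability density. Since $\tau_\#\nu=\gamma$, we have $e^{-\beta}=\int\prod_iP_{x_i}(z)^{1/n}\,dz$. Completing the square gives
$$\beta\ge\frac12\log\det\Big(\frac1n\sum_i\Lambda_{j_i}\Big)-\frac1{2n}\sum_i\log\det\Lambda_{j_i}. \tag{9}$$
Put $r_i=\log(q_{x_i}/\nu_{x_i})(w)$, so that $\mathbb Er_i\le\bar\Delta+\eta$. Pointwise,
$$\frac1n\sum_ir_i=\beta+\log\frac f\pi-\frac1n\sum_i\log\frac f{q_{x_i}}. \tag{10}$$
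Now take $n=2$ and $\delta=1$.

*Different sensors.* On $\{j_1\ne j_2\}$ we have $\beta\ge L$. By (8), (10) and (F1), $(r_1+r_2)/2$ is at least $L$ minus a nonnegative error of mean at most $C\mathcal E$.

*Equal sensors.* Let $P'$ have density $M\,Q(j\mid w)$ with respect to $P$. It is a probability law, because under $P$ the sensor is uniform and independent of $w$. Then
$$r_i=\log\big(M\,Q(j_i\mid w)\big)+\log\frac{dQ}{dP'}\ge\log M-\log\frac1{Q(c\mid w)}-\log\frac1{Q(j_i\mid w,c)}-\log^+\frac{dP'}{dQ}.$$
The first and last subtracted terms have means at most $C\mathcal E$ and $1$, by Lemma 1(b) and (F1). With $\alpha_j=Q(j\mid w,c)$, the middle term restricted to $\{j_1=j_2\}$ has mean $\mathbb E\sum_j\alpha_j^2\log(1/\alpha_j)\le1$.

Averaging over both events gives $\bar\Delta+\eta\ge\min\{L,\log M\}-C\mathcal E$, which proves (c). ∎

## C Proofs for Theorem 3

### C.1 (a): transversal families

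We have $\log\det\Lambda_j=T/2$, $\Lambda_{ijl}\preceq3\kappa I$ and $\Lambda_i+\Lambda_j\succeq\Lambda_{ij}$. Since $d=o(T)$, transversality gives
$$S,\,L\ge(1-o(1))T/4=(1-o(1))B_{\max}.$$
Also $\mathcal E=o(T)$. If $\log M\le\sqrt{\mathcal ET}$, Theorem 2(b) gives $B_{D,K}(\Lambda)\ge(1-o(1))\log(M/2)$. Otherwise $\mathcal E=o(\log M)$, and Theorem 2(c) gives $B_{D,K}(\Lambda)\ge(1-o(1))\min\{\log M,B_{\max}\}$.

Theorem 1(b) extends these bounds to $t\Lambda$, and hence to the orbit price. The upper bounds come from Theorem 1 and the identity chart. ∎

**Existence for $M\le\kappa^d$.** Let $d=2k\to\infty$, fix a small $\alpha>0$, and put $p=\lceil\alpha k\rceil$. Take independent $k\times k$ matrices $G_j$ with independent $N(0,1/k)$ entries, each conditioned on $\Vert G_j\Vert\le3$. For large $k$ this event has probability at least $1/2$. Let $\Pi_j$ project onto the graph of $G_j$. With $G=G_j-G_i$,
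$$\Pi_i+\Pi_j\succeq\tfrac1{10}YY^\top,\qquad Y=\begin{pmatrix}I&I\\G_i&G_j\end{pmatrix}=\begin{pmatrix}I&0\\G_i&I\end{pmatrix}\begin{pmatrix}I&0\\0&G\end{pmatrix}\begin{pmatrix}I&I\\0&I\end{pmatrix}.$$
The outer factors have inverses of bounded norm. Let $G'$ consist of the first $k-4p$ columns of $G$. Then
$$\det\Lambda_{ij}\ge(\kappa/C)^k\det\big(I+\tfrac\kappa CG^\top G\big)\ge(\kappa/C)^{d-4p}\det(G'^\top G').$$

Without the conditioning, $\det(G'^\top G')$ is a product of independent variables $(2/k)\chi_l^2$ over $4p<l\le k$. Each satisfies $\mathbb E(\chi^2_l)^{-p}\le(2p)^{-p}$. By Markov's inequality, after conditioning,
$$\Pr\big[\det(G'^\top G')\le\kappa^{-\alpha k}\big]\le4(\kappa^{-\alpha}/\alpha)^{pk}=o(\kappa^{-2d}).$$
A union bound gives $\log\det\Lambda_{ij}\ge(1-3\alpha-o(1))T$ for all pairs, with probability tending to one. Let $\alpha\to0$ slowly. ∎

### C.2 (b): uniform orientations

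Lemma 1, the first bound in (5), and (8)–(10) do not use finiteness of the sensor set. Take $\delta=1/(Dd)$ and the $n$ examples of Appendix B.5.

Let $\bar\Lambda=\frac1n\sum_i\Lambda_{U_i}$ and $\bar\lambda=\mathrm{AM}(\lambda)$. Then $\bar\Lambda\succeq I$ and $\operatorname{tr}\bar\Lambda=d\bar\lambda$. Apply $\log v\ge(v-1)-(v-1)^2/v$ to the eigenvalues of $\bar\Lambda/\bar\lambda$. This gives
$$\log\det\bar\Lambda\ge d\log\bar\lambda-\Vert\bar\Lambda-\bar\lambda I\Vert_F^2.$$
Taking expectations in (10) now yields
$$\bar\Delta+\eta\ge B_{\max}-\tfrac12\mathbb E\Vert\bar\Lambda-\bar\lambda I\Vert_F^2-Cn(\eta+1/d). \tag{11}$$

We use concentration of Haar measure on $SO(d)$: a function $\varphi$ that is $\ell$-Lipschitz in Frobenius norm satisfies $\log\mathbb Ee^{\varphi-\mathbb E\varphi}\le C\ell^2/d$ (Meckes, 2019, Theorem 5.16, with Herbst's argument).

For any law $\zeta$ of $U$, put $G=\mathbb E_\zeta\Lambda_U-\bar\lambda I$. The function $\operatorname{tr}(G\Lambda_U)$ is $2\kappa\Vert G\Vert_F$-Lipschitz. Its mean under $\zeta$ exceeds its Haar mean by $\Vert G\Vert_F^2$. The Donsker–Varadhan inequality, optimized over multiples of this function, gives
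$$\Vert G\Vert_F^2\le\frac{C\kappa^2}d\,\mathrm{KL}(\zeta\Vert\mathrm{Haar}).$$
The $U_i$ are independent and identically distributed given $(w,c)$, so
$$\mathbb E\Vert\bar\Lambda-\bar\lambda I\Vert_F^2\le\frac{C\kappa^2}d\,I(U;w,c)+\frac{d\kappa^2}n. \tag{12}$$
By (5) and Lemma 1(b),
$$I(U;w,c)\le\bar\Delta+H(c\mid w)\le C\big(\eta+D\log(D\kappa)\big).$$

Put $\omega=\sqrt{1+d\eta}$. If $\omega\le d$, take $n=\lceil d/\omega\rceil$. Then $\eta\le\omega$ and $n(\eta+1/d)\le2\omega$, so (11) and (12) give
$$B_{\max}-\bar\Delta\le C\kappa^2\Big(\omega+\frac Dd\log(D\kappa)\Big).$$
If $\omega>d$, the same inequality holds because $B_{\max}\le d\kappa^2$. Since $\omega\le1+\sqrt{d\log K}$, the lower bound follows. The identity chart gives the upper bound. ∎
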